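# How Many Bits Does Discrepancy Correction Need? Matching Bounds in the PipeMare Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous pipeline overwrites its weights before the backward pass arrives. Weight stashing keeps the old versions, while PipeMare estimates them from one model-sized buffer. We study how much memory such an estimate needs in the $d$-dimensional version of PipeMare's quadratic model, for correctors that see only the stream of updates and change only the backward weights. Let $\tau\ge2$ be the delay and $\alpha$ a step size a constant factor below the stability threshold of stashing. Let $F$ bound the Frobenius norm of the gradient's sensitivity to the backward weights, and put $x=\alpha\tau F$. We construct a corrector that, given a free random seed, tracks the stashed run for $T$ steps with $O(x^2+\tau\log\log T)$ bits, independently of $d$. Between this budget and a constant fraction of $d$, the optimal squared tracking error with $M$ bits is $\Theta(x^2/M)$. The lower bound covers nonlinear and randomized correctors. If the sensitivity may vary with time, deterministic correctors need $d-\log_2T$ bits to avoid exponential error once $x\ge12$. For networks with one linear layer per stage and bounded stagewise updates, the same sketch gives exactly unbiased gradients.

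## 1 Introduction

Pipeline parallelism (PP) assigns consecutive layers of a network to different workers. An asynchronous schedule keeps all workers busy by letting them update their weights while other minibatches are in flight. A minibatch then meets different weights on its forward and backward passes, and backpropagation no longer returns a gradient of the loss.

Yang et al. [1] isolated this effect in their analysis of PipeMare. On a scalar quadratic whose gradient has sensitivity $\Delta>0$ to the backward weights, they showed that training becomes unstable at a step size of at most $2/(\tau\Delta)$. Their *discrepancy correction* (T2) estimates the forward weights from a moving average of the updates. This costs one number per weight, or 25–33% more weight and optimizer memory in their experiments. In this paper we ask: *how much must a pipeline remember about the weights it has overwritten?* Our results are as follows.

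- In Section 2, we extend the quadratic model of [1] to $d$ dimensions and define correctors with $M$ bits of memory.
- In Section 3, we give a randomized corrector whose memory in this model has no dependence on $d$. We also show that it is unbiased for fine-grained pipelines of nonlinear networks with bounded stagewise updates.
- In Section 4, we prove that its tradeoff between memory and error is optimal in the quadratic model, up to constants, until the memory reaches a constant fraction of a bit per weight. For time-varying sensitivities, we show that substantially less memory causes exponential error and that randomness is necessary for memory independent of $d$.

### 1.1 Related Work

**PipeDream.** Weight stashing [2] stores one version of the weights for each minibatch in flight. Its convergence is analyzed in [3]. PipeDream-2BW [4] updates less often and stores two versions. We use the stashed run as the reference that a corrector should reproduce.

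**PipeMare and its successors.** The closest earlier work is T2 and its analysis in [1]. Weight prediction [5], Nesterov look-ahead [6] and LayerPipe2 [7] also use deterministic rules with model-sized state. PACI [8] saves memory by accumulating gradients, and FRESCO [9] by projecting updates. These last two change the update rule, which our lower bounds hold fixed. We know of no earlier lower bound on the number of bits needed to reconstruct forward weights.

**Sketching.** The ingredients of our construction are known. Signs of Gaussian projections give an unbiased estimate of a direction [10, 11]. Shared random projections can replace the dimension by a trace in communication bounds [12]. Unbiased perturbations of the backward pass compose to an unbiased gradient [13, 14]. In a pipeline, however, each sketch is reused for $\tau$ steps and affects the updates that are sketched next, so the usual independence argument needs more care.

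**Control.** Data-rate theorems [15] bound the bits *per step* needed to stabilize a system. A corrector can rewrite its memory at every step, so a rate bound alone misses the length of time for which information must be kept. We handle this with random rotations, a device taken from matrix-vector query lower bounds [16] and black-box control [17].

## 2 Preliminaries

### 2.1 Model of Delay Discrepancy

Let $f(w)=\frac12w^\top Hw$ on $\mathbb R^d$, where $0\preceq H\preceq\lambda I$. Fix a delay $\tau\ge2$ and a horizon $T\ge\tau$. With backward weights $u_{\mathrm{bkwd},t}$, training proceeds by

$$
g_t=Hw_{t-\tau}+\Delta_t\,(w_{t-\tau}-u_{\mathrm{bkwd},t})-\eta_t,\qquad w_{t+1}=w_t-\alpha g_t. \tag{1}
$$

For $t<0$ we set $w_t=w_0$ and $g_t=0$. When $d=1$, $\Delta_t=\Delta$ and $u_{\mathrm{bkwd},t}=w_t$, this is the model of [1, Section 3.2] with zero backward delay.

**Step size.** Throughout, we assume that for some $\varepsilon\in(0,1)$,

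$$
\alpha\lambda\le(1-\varepsilon)\cdot2\sin\frac{\pi}{4\tau+2}. \tag{2}
$$

At $\varepsilon=0$ this is the stability threshold without discrepancy [1, Lemma 1]. Our bounds hold for every $H$ as above.

**Instances.** The *stashed run* $(w_t^\circ,g_t^\circ)$ is (1) with $u_{\mathrm{bkwd},t}=w_{t-\tau}$. An *instance* consists of $w_0$, $(\eta_t)$ and $(\Delta_t)$, fixed before training, such that

$$
\|\Delta_t\|_F\le F\quad\text{and}\quad\sum_{t<T}\|g^\circ_t\|^2\le1.
$$

The second condition only fixes the scale. We write $x=\alpha\tau F$.

### 2.2 Correction Methods

Let $s_t=\sum_{k=t-\tau}^{t-1}g_k$. Since $w_{t-\tau}=w_t+\alpha s_t$, recovering the forward weights amounts to recovering $s_t$.

**Memory.** An *$M$-bit corrector* has a state $m_t\in\{0,1\}^M$ with a fixed initial value, and sets

$$
c_t=\psi_t(m_t),\qquad u_{\mathrm{bkwd},t}=w_t+\alpha c_t,\qquad m_{t+1}=\phi_t(m_t,g_t).
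$$

The maps $\phi_t,\psi_t$ are arbitrary measurable functions. They may depend on $H,\alpha,\tau,F,T$ and on a read-only random seed, which is free and independent of the instance. A corrector without a seed is *deterministic*.

T2, stored in finite precision, is a deterministic corrector. As in T2, the correction $c_t$ is computed from the stored state and does not read $w_t$.

Subtracting the stashed run from (1) gives

$$
g_t=g_t^\circ+h_t+p_t,\qquad h_t=H(w_{t-\tau}-w^\circ_{t-\tau}),\qquad p_t=\alpha\Delta_t(s_t-c_t). \tag{3}
$$

**Error.** Gradient errors that cancel within a few steps barely move the weights. We therefore compare the displacements of the two runs over whole windows:

$$
\operatorname{Err}=\frac1{\tau^2}\sum_{t=1}^{T}\|s_t-s^\circ_t\|^2\ \le\ \sum_{t<T}\|g_t-g_t^\circ\|^2. \tag{4}
$$

The inequality is Cauchy–Schwarz. Our upper bound controls the larger quantity in (4), and our lower bounds apply to the smaller one.

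## 3 Sketched Discrepancy Correction

We first develop the technique on the quadratic model and then apply it to networks. Proofs are in Appendix A.

### 3.1 Sign sketches (SK)

**The problem.** With far fewer than $d$ bits, $c_t$ cannot be close to a general vector $s_t$. However, the error enters (3) only through $\Delta_t$. If the error has mean zero and is spread over all directions, its effect is governed by $\|\Delta_t\|_F$, whatever the dimension.

**The theory.** We first bound how much the delayed dynamics amplify a perturbation.

**Lemma 1.** *Under (2), every solution of (3) satisfies*
$$\sum_{t<T}\|g_t-g_t^\circ\|^2\le\frac{4}{\varepsilon^2}\sum_{t<T}\|p_t\|^2.$$

Next, take $g\in\mathbb R^d$ and a positive scale $N\ge\|g\|$. Independently for $l=1,\dots,b$, draw $a_l\sim\mathcal N(0,I)$ and a sign $\chi_l\in\{\pm1\}$ with $\mathbb E[\chi_l\mid a_l]=(\|g\|/N)\operatorname{sign}\langle a_l,g\rangle$. Define

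$$
\hat g=\sqrt{\frac\pi2}\,\frac Nb\sum_{l=1}^b\chi_la_l. \tag{5}
$$

**Lemma 2.** *We have $\mathbb E\hat g=g$ and $\operatorname{Cov}(\hat g)\preceq\frac{\pi N^2}{2b}I$.*

**The technique.** The vectors $a_l$ can be regenerated from the seed, so only the signs and the scale need storing.

**SK:** *At step $k$, let $N_k$ be the smallest number $2^j/\sqrt T$, with $j\ge0$ an integer, that is at least $\|g_k\|$. Sketch $g_k$ by (5) with fresh randomness. Keep the $b$ signs and the exponent $j$ for $\tau$ steps, and set $c_t=\sum_{k=\max(0,t-\tau)}^{t-1}\hat g_k$.*

Let $\ell=\lceil\log_2(3+\frac12\log_2T)\rceil$.

**Theorem 1.** *Assume (2), and choose $b$ so that $q=8\pi x^2/(\varepsilon^2b\tau)\le1/16$. The following hold on every instance.*

1. *With unrestricted exponents, SK satisfies $\mathbb Ew_t=w_t^\circ$ for all $t\le T$, and*
$$\mathbb E\sum_{t<T}\|g_t-g^\circ_t\|^2\le\frac{4q}3,\qquad \mathbb E\sum_{t<T-\tau}\|\nabla f(w_t)-\nabla f(w_t^\circ)\|^2\le3q.$$
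2. *With exponents limited to $\ell$ bits, SK is a $\tau(b+\ell)$-bit corrector, and $\operatorname{Err}\le14q$ with probability at least $0.9$.*

Thus $O(x^2/\varepsilon^2+\tau\ell)$ bits keep the error below $1$. At half the threshold step size of weight stashing, this is $O(F^2/\lambda^2+\tau\ell)$ bits for the whole model.

### 3.2 Extension to networks

Consider $P$ stages with delays $\tau=\tau_1\ge\dots\ge\tau_P\ge0$ and a fixed sequence of minibatches. As in [1], the forward weights are $(u_{\mathrm{fwd},t})_i=(w_{t-\tau_i})_i$. Suppose the backward pass has the form

$$
\tilde\delta_P=\delta_P,\qquad\tilde\delta_{i-1}=A_i\big((u_{\mathrm{bkwd},t})_i\big)\tilde\delta_i,\qquad (g_t)_i=C_i\tilde\delta_i. \tag{6}
$$

Here $\delta_P$, the matrices $C_i$ and the *affine* matrix-valued maps $A_i$ are determined by the forward pass. This holds when each stage has one linear layer followed by a parameter-free nonlinearity and the activations are cached. Write $\delta_i$ for the signals obtained when $u_{\mathrm{bkwd},t}=u_{\mathrm{fwd},t}$.

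Each stage sketches its own weight updates with independent randomness. It forms its backward weights by subtracting the last $\tau_i$ decoded updates from its current weights.

**Theorem 2.** *Assume (6). Suppose each stage computes its updates from its own gradient history, every update has Euclidean norm at most $\rho$, and the sketches use $N=\rho$. Then for every $b\ge1$,*

$$
\mathbb E\big[g_t\mid u_{\mathrm{fwd},t}\big]=\nabla f_t(u_{\mathrm{fwd},t}),
$$

*where $f_t$ is the minibatch loss. Suppose also that $\|A_i((u_{\mathrm{fwd},t})_i)\|\le1$ and $\sum_l\|(\partial_lA_i)\delta\|^2\le n\|\delta\|^2$ for all $i$ and $\delta$, where $l$ ranges over the weights of stage $i$. If $0<\beta\le1$ and $b\ge\pi nP\tau\rho^2/\beta^2$, then for all $i$,*

$$
\mathbb E\big[\|\tilde\delta_i-\delta_i\|^2\mid u_{\mathrm{fwd},t}\big]\le\beta^2\|\delta_P\|^2.
$$

The additional assumptions hold for $n\times n$ layers of spectral norm at most $1$ with $1$-Lipschitz activations. For such a layer, $\pi nP(\tau\rho/\beta)^2+\tau$ bits suffice, whereas T2 stores $n^2$ numbers. The proof uses the ordering of the delays: a sketch expires before its error can reach a forward pass.

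## 4 Lower Bounds

We return to the quadratic model. Proofs are in Appendix B.

### 4.1 Fixed sensitivity

**The problem.** It is easy to show that $M\ll d$ bits cannot describe $s_t$. This does not bound $\operatorname{Err}$, because the gradient contains $\Delta_t(s_t-c_t)$ and so reveals information that the corrector had discarded. Over one window the corrector could extract $\tau M$ bits and use them to cancel its earlier errors.

**The theory.** We pass the error through a random rotation that is too large to remember. During one window the corrector can then learn at most one linear measurement of the lost vector per step.

**Theorem 3.** *Let $r=18M+\tau+60$ and suppose $d\ge2r$. For every $M$-bit corrector there is an instance with a constant sensitivity $\Delta_t=\Delta$ on which, with probability at least $0.9$,*
$$\operatorname{Err}\ge\frac{x^2}{768\,r}.$$

The matrix $\Delta$ maps one block of coordinates into another and is zero elsewhere. This is the triangular pattern that backpropagation produces between two stages.

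Let $\operatorname{Err}^*(M)$ be the infimum of all $e$ for which some $M$-bit corrector has $\Pr[\operatorname{Err}\le e]\ge1/2$ on every instance.

**Corollary 1.** *Assume (2) and $4\tau\ell\le M\le d/44$. If $M\ge805x^2/\varepsilon^2$, then*
$$\frac{x^2}{17000\,M}\le\operatorname{Err}^*(M)\le\frac{704\,x^2}{\varepsilon^2M}.$$
*The lower bound also holds without the last condition on $M$. In particular, $\operatorname{Err}^*(M)\le1$ if $\alpha\le\varepsilon\sqrt M/(29\tau F)$, and $\operatorname{Err}^*(M)>1$ if $\alpha\ge131\sqrt M/(\tau F)$.*

In this range, $M$ bits raise the discrepancy-limited step size from the order $1/(\tau\Delta)$ found in [1] to the order $\sqrt M/(\tau F)$. No corrector tracks the stashed run beyond that order.

### 4.2 Time-varying sensitivity

The sensitivity may change with the minibatch. In that case the loss in Theorem 3 compounds from one window to the next.

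**Theorem 4.** *Assume (2) and let $r=\min(d,\lfloor x^2/576\rfloor)\ge1$. Let $K\ge1$ be an integer with $K\tau\le T$ and*
$$M+\tau(K+\ln r+6)\le r/25. \tag{7}$$
*For every $M$-bit corrector there is an instance on which $\operatorname{Err}\ge2^K/(27\tau)$ with probability at least $0.9$.*

If $M\le r/50$ and $\tau(\ln r+7)\le r/100$, then (7) holds with $K=\lceil r/(100\tau)\rceil$. So when $x^2\le d$ and the additive terms in $\tau$ are small, a constant factor in memory separates error below $1$ from error $\exp(\Omega(x^2/\tau))$, provided $T\ge K\tau$.

Our last result shows that the seed is essential.

**Theorem 5.** *Assume (2), $x\ge12$ and $M<d-\log_2T$. For every deterministic $M$-bit corrector there is an instance, with time-varying $\Delta_t$ of rank at most one, on which $\operatorname{Err}\ge2^{\lfloor T/\tau\rfloor}/(27\tau)$.*

At $x=12$ and fixed $\varepsilon$, a deterministic corrector therefore needs almost one bit per weight, while SK needs $O(\tau\ell)$ bits in total.

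## 5 Conclusion

In the quadratic model, and below a constant fraction of a bit per weight, the memory needed for discrepancy correction is governed by $(\alpha\tau F)^2$. A queue of sign sketches attains the optimal tradeoff up to constants and an additive $O(\tau\log\log T)$ bits.

These are results about memory, and we report no experiments. Decoding dense sketches takes $O(Md)$ operations per step. Sketching can also be unattractive when $F$ is large only because of many small singular values. The lower bounds do not cover methods that change the update rule or read other model-sized state for free. Theorem 2 controls the gradient estimator and is not a convergence theorem. Whether Theorem 4 holds with a single fixed $\Delta$ remains open.

## A Supplementary material for Section 3

In the quadratic model, write $y_t=g_t-g_t^\circ$ and $v_t=\sum_{k<t}y_k$. Then

$$
w_t-w_t^\circ=-\alpha v_t,\qquad y_t=-\alpha Hv_{t-\tau}+p_t,\qquad s_t-s_t^\circ=v_t-v_{t-\tau}. \tag{8}
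$$

### A.1 Proof of Lemma 1

Diagonalize $H$ and let $a$ be an eigenvalue of $\alpha H$. If $a=0$, then $y=p$ in that coordinate. Otherwise the transfer function from $p$ to $y$ is $1/G(z)$, where

$$
G(z)=1+\frac{az^{-\tau}}{z-1}.
$$

Its poles are the roots of $z^{\tau+1}-z^\tau+a$. By [1, Lemma 1], these lie in the closed unit disk whenever $0\le a\le2\sin(\pi/(4\tau+2))$. The point $z=1$ is not a root.

Let $z=e^{i\theta}$ with $0<\theta\le\pi$. Put $\mu=a/(2\sin(\theta/2))$ and $\varphi=(\tau+\frac12)\theta$. Then

$$
|G(z)|^2=1-2\mu\sin\varphi+\mu^2\ge\max\{(1-\mu)^2,\cos^2\varphi\}.
$$

Let $\theta_0=\pi/(2\tau+1)$, so that $a\le(1-\varepsilon)\,2\sin(\theta_0/2)$. There are two cases.

- If $\theta\ge(1-\varepsilon/2)\theta_0$, monotonicity and concavity of the sine give $\mu\le(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$.
- Otherwise $\cos\varphi\ge\sin(\pi\varepsilon/4)\ge\varepsilon/2$.

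Hence $|1/G|\le2/\varepsilon$ on the unit circle, and all poles lie strictly inside it. Parseval's identity bounds the $\ell_2$ gain by $2/\varepsilon$. By causality the same bound holds on every finite horizon. ∎

### A.2 Proof of Lemma 2

For $g\ne0$, rotational symmetry gives $\mathbb E[\operatorname{sign}\langle a,g\rangle\,a]=\sqrt{2/\pi}\,g/\|g\|$, so $\mathbb E\hat g=g$. For $g=0$ the signs are fair and the mean is zero. Finally, $\operatorname{Cov}(\chi_la_l)\preceq\mathbb E[a_la_l^\top]=I$, and the $b$ terms are independent. ∎

### A.3 Proof of Theorem 1

First allow unrestricted exponents. We have $N_k^2\le4\|g_k\|^2+1/T$, so all second moments are finite by induction.

By Lemma 2, the errors $\xi_k=g_k-\hat g_k$ are martingale differences. Since $\Delta_t$ is fixed in advance, $p_t=\alpha\Delta_t\sum_k\xi_k$ has mean zero, where $k$ runs over the window of $t$. Taking expectations in (8) gives $\mathbb Ey_t=0$ and $\mathbb Ew_t=w_t^\circ$.

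Orthogonality of martingale differences and Lemma 2 give

$$
\mathbb E\|p_t\|^2=\alpha^2\sum_k\mathbb E\|\Delta_t\xi_k\|^2\le\frac{2\pi\alpha^2F^2}{b}\sum_k\Big(\mathbb E\|g_k\|^2+\frac1{4T}\Big).
$$

Let $D=\mathbb E\sum_{t<T}\|y_t\|^2$. Because $\mathbb Ey_t=0$, we have $\mathbb E\sum_{t<T}\|g_t\|^2\le1+D$. Each $k$ lies in at most $\tau$ windows, so Lemma 1 yields

$$
D\le\frac4{\varepsilon^2}\,\mathbb E\sum_{t<T}\|p_t\|^2\le q\Big(\frac54+D\Big).
$$

As $q\le1/16$, both $D$ and the middle expression are at most $4q/3$.

Also $h_t=y_t-p_t$, so $\sum\|h_t\|^2\le(3/\varepsilon)^2\sum\|p_t\|^2$, and the right side has expectation at most $3q$. This proves part 1.

By Markov's inequality, $\sum_{t<T}\|y_t\|^2\le14q<1$ with probability at least $0.9$. On this event every $\|g_t\|\le2$, so every exponent lies in $\{0,\dots,\lceil\log_2(2\sqrt T)\rceil\}$ and fits in $\ell$ bits. The limited corrector then agrees with the unrestricted one, however it handles overflow. Part 2 follows from (4). ∎

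### A.4 Proof of Theorem 2

Let $\zeta_{k,j}$ be the randomness used to sketch update $k$ at stage $j$, and abbreviate $u_k=u_{\mathrm{fwd},k}$. By (6), the signal at stage $i$ uses only the backward weights of stages $j>i$. Those weights depend on the earlier gradients and sketches of the same stages. Downward induction on $i$ therefore gives:

> (∗) The signal $\tilde\delta_i$ at step $k$ and the gradient $(g_k)_i$ are functions of $u_0,\dots,u_k$ and of the $\zeta_{k',j}$ with $j>i$ and $k'<k$.

Fix $t$. Call $\zeta_{k,j}$ *expired* if $k<t-\tau_j$, and let $\mathcal A$ be the $\sigma$-field generated by the expired variables.

We claim that $u_0,\dots,u_t$ are $\mathcal A$-measurable. For $k\le t$, the block $(u_k)_i$ depends only on the gradients of stage $i$ before step $k-\tau_i$. By (∗), these depend on earlier forward weights and on variables $\zeta_{k',j}$ with $j>i$ and

$$
k'<k-\tau_i\le t-\tau_j.
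$$

All such variables are expired, so the claim follows by induction on $k$.

Let $\mathcal A_i$ be generated by $\mathcal A$ and all the randomness of stages $j>i$. By (∗), it determines $\tilde\delta_i$ at step $t$ and all updates of stage $i$ before step $t$. The unexpired randomness of stage $i$ is independent of $\mathcal A_i$.

By Lemma 2, given $\mathcal A_i$, the error $e_i=(u_{\mathrm{bkwd},t}-u_t)_i$ therefore has mean zero and covariance at most $\nu I$, where $\nu=\pi\tau\rho^2/(2b)$. Since $A_i$ is affine,

$$
\tilde\delta_{i-1}-\delta_{i-1}=A_i((u_t)_i)(\tilde\delta_i-\delta_i)+\sum_l(e_i)_l(\partial_lA_i)\tilde\delta_i.
$$

The last sum has mean zero given $\mathcal A_i$. Downward induction gives $\mathbb E[\tilde\delta_i\mid\mathcal A]=\delta_i$ for all $i$. Multiplying by $C_i$ and conditioning on $u_t$ proves unbiasedness.

Put $V_i=\mathbb E[\|\tilde\delta_i-\delta_i\|^2\mid\mathcal A]$. Under the additional assumptions, $\|\delta_i\|\le\|\delta_P\|$, and the same identity gives

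$$
V_{i-1}\le V_i+n\nu\,(V_i+\|\delta_P\|^2),\qquad V_P=0.
$$

Since $n\nu P\le\beta^2/2$, we obtain $V_i\le(e^{\beta^2/2}-1)\|\delta_P\|^2\le\beta^2\|\delta_P\|^2$. ∎

## B Supplementary material for Section 4

Let $B=\lfloor\tau/2\rfloor\ge\tau/3$, and divide time into blocks $I_j=\{jB,\dots,(j+1)B-1\}$.

We always take $w_0=0$ and specify an instance by $(g_t^\circ)$ and $(\Delta_t)$. Any sequence $(g_t^\circ)$ is produced by the noise $\eta_t=Hw^\circ_{t-\tau}-g_t^\circ$. Values that we do not specify are zero.

### B.1 Two facts about random rotations

In this subsection $r\ge2B$, and $O$ is a Haar-distributed orthogonal matrix on $\mathbb R^r$. Strategies may use independent auxiliary randomness, on which we condition in the proofs.

**Lemma 3.** *Let $\omega$ be a uniform unit vector independent of $O$, and fix $\rho>0$. A strategy chooses $z_1,\dots,z_B$ adaptively and observes $O(\rho\omega-z_k)$ after choosing $z_k$. Then*
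$$\Pr\big[\operatorname{dist}(\omega,\operatorname{span}\{z_k\})\le\tfrac12\big]\le e^{-r/25}.$$

*Proof.* When $z_k$ is chosen, extend an orthonormal list $f_1,\dots,f_{k-1}$ by a vector $f_k$ such that $z_k\in\operatorname{span}\{f_1,\dots,f_k\}$. Let $\mathcal F_k$ be generated by the first $k$ observations and by $\langle\omega,f_1\rangle,\dots,\langle\omega,f_k\rangle$.

We claim that, given $\mathcal F_k$, the law of $(\omega,O)$ is invariant under

$$
(\omega,O)\mapsto(U\omega,OU^{-1})
$$

for every orthogonal $U$ that fixes $f_1,\dots,f_k$. This holds for $k=0$. Given $\mathcal F_{k-1}$, the vectors $z_k$ and $f_k$ are fixed. Such a map changes neither $O(\rho\omega-z_k)$ nor $\langle\omega,f_k\rangle$, so conditioning on these two quantities preserves the invariance. This proves the claim.

Given $\mathcal F_k$, the component of $\omega$ orthogonal to $f_1,\dots,f_k$ is thus uniform on its sphere. It follows that $(\langle\omega,f_k\rangle)_{k\le B}$ is distributed as the first $B$ coordinates of a uniform unit vector.

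The squared distance from $\omega$ to $\operatorname{span}\{f_k\}$ is therefore distributed as the sum $L$ of the squares of the other $r'=r-B$ coordinates. By [18, Lemma 2.2], for $0<\beta<1$,

$$
\Pr[L\le\beta r'/r]\le\exp\big(\tfrac{r'}2(1-\beta+\ln\beta)\big).
$$

Taking $\beta=1/2$ and using $r'\ge r/2$ gives $\Pr[L\le1/4]\le e^{-r/25}$. ∎

The next fact is standard in query lower bounds; compare [16].

**Lemma 4.** *If a strategy makes $B$ adaptive queries $z\mapsto Oz$, then all the answers lie in the column span of a uniformly distributed orthonormal frame $Q\in\mathbb R^{r\times B}$ that is independent of the auxiliary randomness.*

*Proof.* Construct $f_1,\dots,f_B$ as above and let $Q=(Of_1,\dots,Of_B)$. The first $k-1$ columns determine the first $k-1$ answers and $f_k$. Replacing $O$ by $UO$, where $U$ fixes those columns, preserves this history and the law of $O$. Hence the $k$th column is conditionally uniform among unit vectors orthogonal to the previous columns. ∎

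### B.2 Proof of Theorem 3 and Corollary 1

Let $E_0,E_1$ be orthogonal $r$-dimensional coordinate subspaces, and let $\Pi$ project onto $E_0$. Draw a uniform unit vector $\omega\in E_0$ and an independent Haar isometry $O:E_0\to E_1$. With $R=F/\sqrt r$, set

$$
\Delta=R\,O\,\Pi,\qquad g_t^\circ=\omega/\sqrt B\quad(t\in I_0).
$$

This is a valid instance. For $t\le\tau$ we have $h_t=0$, and every $p_t$ lies in $E_1$. For $t\in I_1$ the window contains all of $I_0$, so

$$
g_t=\alpha R\,O(\sqrt B\,\omega-z_t),\qquad z_t=\Pi c_t.
$$

Fix a value $m\in\{0,1\}^M$ and run the corrector on this recursion, starting from state $m$ at time $B$. This is a strategy of the kind in Lemma 3. A union bound shows that, with probability at least $1-2^Me^{-r/25}\ge0.9$, the distance from $\omega$ to $\operatorname{span}\{z_t:t\in I_1\}$ exceeds $1/2$ for every $m$. In particular this holds for the state actually reached.

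On that event, for $B\le t<t'\le2B$,

$$
\|v_{t'}-v_t\|=\Big\|\sum_{k=t}^{t'-1}g_k\Big\|\ge(t'-t)\,\frac{\alpha R\sqrt B}2.
$$

Since $2B\le\tau$, equation (8) gives $s_t-s_t^\circ=v_t$ in this range. Therefore

$$
\tau^2\operatorname{Err}\ge\sum_{t=B}^{2B}\|v_t\|^2\ge\frac1{B+1}\sum_{t<t'}\|v_{t'}-v_t\|^2\ge\frac{\alpha^2R^2B^2(B+1)(B+2)}{48}.
$$

We have $B^2(B+1)(B+2)\ge(B+\frac12)^4\ge\tau^4/16$, so $\operatorname{Err}\ge x^2/(768r)$. By Fubini's theorem, some fixed pair $(\omega,O)$ achieves this with probability at least $0.9$ over the seed. This proves Theorem 3.

For Corollary 1, note that $\ell\ge2$, so $M\ge8\tau\ge16$ and $r\le22M\le d/2$. Theorem 3 gives the lower bound.

For the upper bound, take $b=\lfloor M/\tau\rfloor-\ell\ge M/(2\tau)$. Then $q\le16\pi x^2/(\varepsilon^2M)\le1/16$, and Theorem 1 applies. The statements about $\alpha$ follow by substituting $x=\alpha\tau F$. ∎

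### B.3 Block sums

For $j\ge1$, let $S_j=\sum_{t\in I_j}p_t$. We will use two consequences of $2B\le\tau$.

- **(W1)** The window of each $t\in I_{j+1}$ contains all of $I_j$.
- **(W2)** For $t\in I_j\cup I_{j+1}$, the vector $h_t$ depends only on $g_k-g_k^\circ$ with $k<jB$.

**Lemma 5.** *Assume (2) and $K\tau\le T$. If $\|S_j\|\ge2^K\sqrt{B/2}$ for some $1\le j\le K$, then $\operatorname{Err}\ge2^K/(27\tau)$.*

*Proof.* By (8),
$$S_j=v_{(j+1)B}-v_{jB}+\alpha H\sum_{t\in I_j}v_{t-\tau}.$$
Condition (2) gives $\alpha\lambda B\le1$. Hence some $t\le(K+1)B\le K\tau$ has $\|v_t\|\ge\|S_j\|/3$.

This $v_t$ telescopes into at most $K$ differences $s_k-s_k^\circ$ with distinct indices, so $\|v_t\|^2\le K\tau^2\operatorname{Err}$. Thus

$$
\operatorname{Err}\ge\frac{4^KB}{18K\tau^2}\ge\frac{2^K}{27\tau}.\qquad∎
$$

### B.4 Proof of Theorem 4

**The instance.** Let $E$ be an $r$-dimensional coordinate subspace with projection $\Pi$. Condition (7) implies $r\ge2B$. Draw independently a uniform unit vector $\omega\in E$, Haar rotations $O_1,\dots,O_K$ of $E$, and standard Gaussian vectors $\gamma_t\in E$. Put $R=8/(\alpha B)$ and $\sigma=1/(10\sqrt{rKB})$, and set

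$$
g_t^\circ=\frac{\omega}{\sqrt{2B}}\quad(t\in I_0),\qquad g_t^\circ=\sigma\gamma_t,\quad\Delta_t=RO_j\Pi\quad(t\in I_j,\ 1\le j\le K).
$$

Then $\|\Delta_t\|_F\le24\sqrt r/(\alpha\tau)\le F$. The Gaussian terms have expected total squared norm $1/100$, so $\sum\|g_t^\circ\|^2\le1$ with probability at least $0.98$. Their purpose is to stop the corrector from storing information in the low-order digits of the gradients.

Define $S_0=\sqrt{B/2}\,\omega$. We will show that $\|S_j\|$ is likely to double in each block. Fix $0\le j<K$.

**The sum $S_j$ lies in a random subspace.** Let $\mathcal G_0$ be generated by the seed. For $j\ge1$, let $\mathcal G_j$ be generated by the seed, $\omega$, $O_1,\dots,O_{j-1}$ and the $\gamma_t$ with $t<(j+1)B$.

For $j\ge1$, given $\mathcal G_j$, block $j$ makes $B$ adaptive queries to $O_j$. By Lemma 4, $S_j$ lies in the span of a uniform frame $Q$ that is independent of $\mathcal G_j$. For $j=0$ we obtain such a frame by completing $\omega$ at random.

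**The next block.** For $t\in I_{j+1}$, define $z_t=S_j-\Pi(s_t-c_t)$ and $o_t=g_t-h_t$. Then

$$
o_t=\sigma\gamma_t+\alpha R\,O_{j+1}(S_j-z_t). \tag{9}
$$

By (W1), $S_j$ cancels from the definition of $z_t$. By (W2), what remains is a function of $\mathcal G_j$, of the state $m^*$ at time $(j+1)B$, and of the earlier $o_k$ in block $j+1$.

For any state $m$ and vector $S\in E$, run (9) with these same functions, with $m$ in place of $m^*$ and $S$ in place of $S_j$. Let $Z(m,S)$ be the span of the resulting $z_t$. Since $\alpha RB=8$,

$$
\|S_{j+1}\|\ge8\operatorname{dist}\big(S_j,Z(m^*,S_j)\big).
$$

Let $\mathcal B_j$ be the event that

$$
\|S_0\|\le\|S_j\|\le2^K\|S_0\|\quad\text{and}\quad\operatorname{dist}\big(S_j,Z(m^*,S_j)\big)\le\|S_j\|/4.
$$

If no $\mathcal B_j$ occurs, the norms double until some $S_j$ with $1\le j\le K$ satisfies the hypothesis of Lemma 5. It remains to bound $\Pr[\mathcal B_j]$.

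**A net.** Let $\kappa=1/(2000\sqrt r\,K^{3/2})$. Take a $\kappa$-net $\mathcal N$ inside the shell $\{a\in\mathbb R^B:\|S_0\|\le\|a\|\le2^K\|S_0\|\}$. The usual volume bound allows

$$
\ln|\mathcal N|\le B\ln\frac{3\cdot2^K\|S_0\|}{\kappa}\le\frac\tau2\,(1.3K+\ln r+9).
$$

Whenever $S_j$ satisfies the norm condition in $\mathcal B_j$, choose $a\in\mathcal N$ such that $S'=Qa$ has $\|S'-S_j\|\le\kappa$. Since $\kappa\le\|S'\|/5$, every subspace within distance $\|S_j\|/4$ of $S_j$ is within distance $\|S'\|/2$ of $S'$.

**Replacing $S_j$ by $S'$.** Condition on everything up to the end of block $j$, on $Q$, and on $O_{j+1}$. Compare the sequences $(o_t)$ in the runs $(m^*,S_j)$ and $(m^*,S')$. Given the same history, the next vectors are Gaussian with covariance $\sigma^2I$, and their means differ by at most $\alpha R\kappa$.

The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the two sequences by

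$$
\frac{\sqrt B\,\alpha R\kappa}{2\sigma}=40\kappa\sqrt{rK}=\frac{0.02}K.
$$

The subspace $Z$ is the same function of the sequence in both runs. Hence

$$
\Pr[\mathcal B_j]\le\frac{0.02}K+\sum_{m}\sum_{a\in\mathcal N}\Pr\Big[\operatorname{dist}\big(Qa,Z(m,Qa)\big)\le\|a\|/2\Big].
$$

For fixed $m$ and $a$, the vector $Qa$ is uniform on a sphere. It is independent of $\mathcal G_j$, of $O_{j+1}$ and of the noise in block $j+1$. Lemma 3 therefore bounds each summand by $e^{-r/25}$.

**Conclusion.** By (7) and the bound on the net, $K2^M|\mathcal N|e^{-r/25}\le e^{-3}<0.05$. With probability at least $1-0.02-0.02-0.05>0.9$, the instance is valid and no $\mathcal B_j$ occurs. Fubini's theorem gives a fixed valid instance on which Lemma 5 applies with probability at least $0.9$ over the seed. ∎

### B.5 Proof of Theorem 5

Let $K=\lfloor T/\tau\rfloor$, and draw independent uniform unit vectors $\omega_0,\dots,\omega_K\in\mathbb R^d$. Set $g_t^\circ=\omega_0/\sqrt B$ on $I_0$. Define a target run by

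$$
g_t=h_t+2^j\omega_j/\sqrt B\qquad(t\in I_j,\ 0\le j\le K),
$$

and feed it to the corrector.

Fix $t\in I_{j+1}$ with $j<K$. By (W1) and (W2),

$$
e_t:=s_t-c_t=2^j\sqrt B\,(\omega_j-z_t),
$$

where $z_t$ depends only on the state at time $(j+1)B$ and on the $\omega_i$ with $i\ne j$.

For fixed $z$, we have $\Pr[\|\omega_j-z\|\le1/2]\le2^{1-d}$. Indeed, this cap is part of the boundary of a convex body contained in a ball of radius $1/2$, and surface area is monotone on convex bodies.

There are $KB\le T/2$ times $t$ and $2^M$ states. The union bound gives a failure probability of at most $T2^{M-d}<1$. We can therefore fix the vectors $\omega_j$ so that $\|e_t\|\ge2^{j-1}\sqrt B$ for all $j<K$ and $t\in I_{j+1}$.

For these $t$, define

$$
\Delta_t=\frac{2^{j+1}\,\omega_{j+1}e_t^\top}{\alpha\sqrt B\,\|e_t\|^2},\qquad\text{so that}\qquad\|\Delta_t\|_F\le\frac4{\alpha B}\le\frac{12}{\alpha\tau}\le F.
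$$

The corrector is deterministic, so these matrices can be fixed before training. By induction on $t$, the actual run on this instance equals the target run through block $K$. Thus $\|S_K\|=2^K\sqrt B$, and Lemma 5 completes the proof. ∎
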